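# Solvability of the Newton System and Undecidability of Local Convergence of Newton's Method for Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**—Newton's method with unit steps is considered near an isolated minimizer with a singular Hessian matrix. It is proved that no algorithm can decide whether the method converges from all initial points close to the minimizer of a convex polynomial, intermediate iterates being allowed to leave the neighborhood. This holds for polynomials of bounded degree in 34 variables whose Hessian is positive definite except at the minimizer, where it has corank one. It holds even under the promise that the method either converges R-linearly from every nearby point or fails on a set of density one. In the opposite direction, the analytic functions whose Newton system has a smooth solution near an isolated minimizer are classified: their gradients are reparametrized gradients of sums of forms in separate groups of variables. For these functions the method is a local contraction.

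Let $f$ be an analytic function of $n$ real variables with an isolated local minimizer, which we place at the origin. Newton's method solves the system

$$f''(v)s=f'(v) \tag{1}$$

and passes from $v$ to $v^+=N_f(v)=v-s$; we set $N_f(0)=0$. The method is called *locally convergent* if its iterates $v_k$ are defined and tend to $0$ for every $v_0$ in some neighborhood of the origin. In the terminology of [2], the origin is a point of attraction; the iterates need not remain in the neighborhood. Convergence is *R-linear* if $\limsup|v_k|^{1/k}<1$. For singular $f''(0)$, convergence from cones or starlike domains is known under regularity conditions on higher derivatives [3–5], while irregular singularities can produce erratic behavior [6] (see also [7] for nonisolated minimizers). Denisov, Evtushenko, and Tret'yakov [1] proposed that convexity can replace such conditions. They asserted that, for convex $f$, system (1) is solvable near the minimizer and the method converges linearly, and they sought a necessary and sufficient condition for linear convergence in general.

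Below we show that both assertions fail and determine what can be put in their place. Theorem 1 describes all analytic functions for which (1) has a smooth solution, and for them the rates predicted in [1] are correct. The main result, Theorem 2, shows that pointwise solvability is entirely different. Even for convex polynomials such that (1) is uniquely solvable at every $v\ne0$, local convergence has no algorithmic or algebraic criterion. The same is true of convergence from almost all nearby points or from an open cone. Convergence of Newton's method from a *given* point is known to be undecidable in the real-number model [8]. Stability of homogeneous polynomial vector fields was recently proved undecidable in [9, 10]. Those constructions are not used here; note that the Newton map of a form is merely a multiple of the identity. Throughout, smooth means infinitely differentiable, and $c,C$ denote positive constants.

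**Example 1.** Let $f=x^2a(z)+z^4$, where $a=1+z+z^2+z^3$. Then $f_{xx}=2a$ and
$$\det f''=8z^2\bigl(3a-x^2(3+4z+3z^2)\bigr),$$
so $f$ is convex near its isolated minimizer $0$. At $(x,0)$, the image of $f''$ is spanned by $(1,x)$, whereas $f'=(2x,x^2)$. Thus (1) has no solution for $x\neq0$, contrary to [1, Corollary 4].

We first consider the case in which (1) has an analytic solution. The next lemma uses the Jordan decomposition of a vector field, an idea taken from Saito [11].

**Lemma 1.** *Let $f$ be analytic with an isolated local minimizer at $0$. Then $\det f''\not\equiv0$. If (1) has an analytic solution $s$ near $0$, then, after a linear change of $v$, there are analytic coordinates $u=v+O(|v|^2)$ in which*
$$s=\sum_i\lambda_iu_i\frac{\partial}{\partial u_i},\qquad 1/\lambda_i\in\mathbb N .$$
*If $u_i$ is given weight $\lambda_i$, the functions $F_i=\partial f/\partial v_i$ are polynomials in $u$ of weight $1$.*

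**Proof.** For small $p$, the function $f(v)-(p,v)$ attains its minimum over a fixed small ball at an interior point. Hence the image of $F=f'$ has interior points, and $\det f''\not\equiv0$ by Sard's theorem. In particular, an analytic vector field annihilating all $F_i$ is zero.

Along trajectories of $-s$ we have $F(v(t))=e^{-t}F(v(0))$. By the Łojasiewicz inequalities, $|F(v)|\ge c|v|^m$ for some $m$. Thus $s(0)=0$, and all trajectories starting near $0$ stay near $0$ and decay exponentially. This is impossible on a center-unstable manifold of positive dimension. Therefore the eigenvalues $\lambda_i$ of $s'(0)$ have positive real parts.

By the Poincaré–Dulac theorem [12], such a field has the form $s_0+s_1$ in suitable holomorphic coordinates, where $s_0=\sum\lambda_iu_i\partial/\partial u_i$, and $s_1$ commutes with $s_0$ and has a nilpotent linear part. On each space of jets this is the Jordan decomposition of $s$. Hence $sF_i=F_i$ implies $s_1F_i=0$, so $s_1=0$.

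Every monomial $u^\alpha$ of $F_i$ now satisfies $(\lambda,\alpha)=1$. The field $\sum(\operatorname{Im}\lambda_i)u_i\partial/\partial u_i$ therefore annihilates $F$, and the $\lambda_i$ are real. Diagonalizing $s'(0)$ over $\mathbb R$ and taking real parts of the coefficients of a linearizing map tangent to the identity gives real coordinates. Finally, $F$ does not vanish on the $u_i$ axis, so $1/\lambda_i$ is an integer. ∎

**Theorem 1.** *For an analytic function $f$ with an isolated local minimizer at $0$, the following are equivalent.*

*(a) System (1) has a smooth solution in a neighborhood of $0$.*

*(b) In some complex neighborhood of $0$, the vector $f''(v)^{-1}f'(v)$ is bounded on the set where it is defined.*

*(c) In suitable linear coordinates, $f'=h'\circ\psi$, where $\psi(v)=v+O(|v|^2)$ is analytic and $h=h_1+\dots+h_l$ is a sum of forms of degrees $k_j\geq2$ in disjoint groups of variables.*

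*If $0$ is also isolated among the complex critical points, these conditions are equivalent to the inclusion $f'(v)\in\operatorname{Im}f''(v)$ for all complex $v$ near $0$.*

**Proof.** Each of (a), (b) is equivalent to the analyticity of $s=(\operatorname{adj}f'')f'/\det f''$. For (a), this is because divisibility of convergent series as formal series implies divisibility as convergent series. For (b), it is the Riemann extension theorem.

Under (c), let $S$ be the diagonal matrix equal to $1/(k_j-1)$ on the $j$th group. Euler's identity $h''(u)Su=h'(u)$ gives the analytic solution
$$s=\psi'(v)^{-1}S\psi(v). \tag{2}$$

Conversely, let $s$ be analytic and apply Lemma 1. Split the indices into groups $I_1,\dots,I_l$ of equal weight, in increasing order of weight. Replace each $u_i$ by the component of $v_i$ of weight $\lambda_i$. This triangular change preserves the conclusions of the lemma.

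Fix $j$ and let $\lambda$ be the weight of $I_j$. The component of weight $1+\lambda$ in the identity $\sum dv_i\wedge dF_i=0$ reads
$$\sum_{i\in I_j}du_i\wedge dF_i+\sum_{i\notin I_j}db_i\wedge dF_i=0, \tag{3}$$
where the polynomials $b_i$ involve only variables from $I_{<j}$.

For $i\in I_j$ and $m\in I_{>j}$, the coefficient of $du_i\wedge du_m$ gives $\partial_mF_i=0$. Since $j$ is arbitrary, $\partial F/\partial u$ is block triangular, and its diagonal blocks are generically nonsingular. For $k\in I_{<j}$ and $m\in I_{>j}$, the coefficient of $du_k\wedge du_m$ then gives $\sum_{i\in I_{>j}}\partial_kb_i\,\partial_mF_i=0$. Hence $b_i=0$ for $i\in I_{>j}$.

The second sum in (3) thus involves only variables from $I_{<j}$, so the two sums vanish separately. Consequently, $\sum_{i\in I_j}F_i\,du_i=dh_j$, where $h_j$ depends only on the $j$th group and is a form of degree $1+1/\lambda$. This proves (c).

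If $0$ is an isolated complex critical point, the germ $F$ is finite. Outside an analytic set of codimension at least two, it has the local form $(t_1^m,t_2,\dots,t_n)$ in suitable coordinates in the source and target. For $m>1$, the inclusion says that the radial vector field of the target is tangent to the image of $\{t_1=0\}$. Its first component, composed with $F$, is then divisible by $t_1^m$, so its lift $s$ is holomorphic. Hartogs' theorem extends $s$ across the exceptional set. The converse is immediate. ∎

**Corollary 1.** *Under conditions (a)–(c), the map $N_f$ extends analytically to a neighborhood of $0$. In the coordinates of (c), with $k=\max k_j$,*
$$|N_f(v)|\le\frac{k-2}{k-1}|v|+O(|v|^2).$$
*Multiplying the $j$th block of the step by $k_j-1$ makes the method quadratically convergent.*

Indeed, (2) gives $s'(0)=S$. This is the modification proposed in [1].

We now turn to pointwise solvability. The construction has three parts. A rational map of a torus simulates a machine (Lemma 2). A degenerate minimum throws most nearby points close to one distant point (Lemma 3). From there, Newton's method performs the simulation along an invariant set, which repels the iterates while the machine runs and traps them if it halts (Lemmas 4 and 5).

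Let $T\subset\mathbb C^8=\mathbb R^{16}$ be the product of eight unit circles. The alternating registers in the next proof follow Branicky [14]; for a simulation by a polynomial flow on a sphere, see [15].

**Lemma 2.** *Let $A\subset\mathbb N$ be recursively enumerable. There exist a map $\Phi=P/D$, where $P:\mathbb R^{16}\to\mathbb R^{16}$ and $D:\mathbb R^{16}\to\mathbb R$ are polynomial over $\mathbb Q$, disjoint compact sets $R\subset T$ and $O\subset\mathbb R^{16}$, and a computable sequence of rational points $\theta_j\in T$ such that*
$$D\ne0\ \text{ on }T\cup O,\qquad\Phi(T)\subset T,\qquad\Phi(O)\subset\operatorname{int}O .$$
*The orbit of $\theta_j$ stays in $R$ if $j\notin A$ and enters $O$ if $j\in A$.*

**Proof.** By Minsky's theorem [13], some two-counter machine started with $(c_1,c_2)=(2^{j+2},0)$ halts exactly when $j\in A$. Each step changes a counter by at most one and is determined by the current instruction and by which counters are zero. Give the triples (instruction, $c_1\bmod4$, $c_2\bmod4$) the labels $1,\dots,m$, and give halted configurations the label $0$. The next label is a function of the present label and the two zero tests.

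Denote three circle coordinates by $\zeta_0,\zeta_1,\zeta_2$. Identify the other five circles with $\mathbb R\cup\{\infty\}$ through $\gamma(t)=(1+it)/(1-it)$, and call their coordinates $t,u_1,u_2,a,b$. Put $h=t/(1+t^2)=\frac12\operatorname{Im}\gamma(t)$ and, for $l=1,2$, define
$$t^+=t+1,\qquad\zeta_0^+=\gamma(h)\zeta_0,\qquad\zeta_l^+=\gamma(h\omega_l)\zeta_l,$$
$$u_l^+=(1+2h\omega_l+2h^2\omega_l^2)u_l,\qquad a^+=\omega_3,\qquad b^+=\omega_4 .$$
Here $\omega_1,\dots,\omega_4$ are real polynomials on $T$ with rational coefficients. The factor multiplying $u_l$ is positive, so these formulas define a rational map $\Phi:T\to T$ with a nonvanishing denominator.

Choose continuous functions $\chi_1,\chi_2,\chi_3$ of the clock angle $\arg\zeta_0\in[0,2\pi)$ with values in $[0,1]$. They equal $1$ on $[1,2]$, $[3,6]$, $[4,5]$ and vanish outside $(0,2.5)$, $(2.5,2\pi)$, $(3.5,5.5)$, respectively. Say that a number *holds* a label if it is within $1/4$ of it. Choose further continuous functions as follows.

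- The function $\operatorname{rd}$ takes values in $[0,m]$, sends a number holding a label to that label, and is at least $1$ on $[3/4,m+1/4]$.
- The function $\operatorname{next}(b,u_1,u_2)$ vanishes for $|b|\le1/4$. When $b$ holds a nonzero label, it gives the next label, reading $u_l\in[0,e^{1/2}]$ as $c_l=0$ and $u_l\in[e,\infty]$ as $c_l>0$.
- The function $\psi_l(b,\zeta_l)$ equals $\arg(i^{-c_l}\zeta_l)$ whenever $b$ holds a nonzero label with residue $c_l$ and this argument lies in $[-3,3]$.

Let the polynomials $\omega_l$ $(l=1,2)$, $\omega_3$, and $\omega_4$ approximate on $T$, within a small $\eta$, the functions
$$-10\chi_3\psi_l,\qquad(1-\chi_1)\operatorname{rd}(a)+\chi_1\operatorname{next},\qquad(1-\chi_2)\operatorname{rd}(b)+\chi_2\operatorname{rd}(a).$$

At $\theta_j$, take $t=t_0$, a large fixed integer, and $\zeta_0=\zeta_1=\zeta_2=u_2=1$. Let $a=b$ be the initial label, and let $u_1$ be an integer with $|\log u_1-\pi c_1/2|\le1/8$. Only $u_1$ depends on $j$.

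Lift $\arg\zeta_l$ to $\vartheta_l$, starting from $\pi c_l/2$, with increments $2\arctan(h\omega_l)$. The difference $\log u_l-\vartheta_l$ changes by $O(h^2)$ per step, and $\sum h^2=O(1/t_0)$. Hence $|\log u_l-\vartheta_l|\le1/4$ forever. Since $\sum h=\infty$, the clock makes infinitely many revolutions, in arbitrarily small steps if $t_0$ is large.

Suppose that at the beginning of a revolution $a,b$ hold the current nonzero label and $|\vartheta_l-\pi c_l/2|\le1/8$. Until the clock reaches $3.5$, the angles $\vartheta_l$ drift by $O(\eta)$. Thus $|\log u_l-\pi c_l/2|\le1/2$, and the zero tests are correct. Up to the angle $2.5$, the register $b$ keeps its label, while $a$ acquires the next one and retains it. Before the angle $3.5$, the register $b$ acquires this label as well.

If the new label is nonzero and the new counters are $c_l'$, then $\psi=\vartheta_l-\pi c_l'/2$ satisfies $|\psi|\le2$ and evolves by
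$$\psi^+=(1-20h\chi_3)\psi+O(\eta h+h^3).$$
Over a revolution, $\sum2h\chi_3\ge1/2$ and $\sum 2h\le7$. At its end, therefore, $|\psi|\le2e^{-5}+O(\eta+t_0^{-2})\le1/8$. By induction, each revolution performs one step of the machine.

If the machine never halts, the formulas keep $a,b$ in $[3/4,m+1/4]$; let $R$ be the subset of $T$ so defined. If it halts, the orbit enters $S=\{|a|,|b|\le1/4\}$, which is mapped into $\{|a|,|b|\le\eta\}$.

Finally, precompose $\Phi$ with $\zeta\mapsto\zeta(3-|\zeta|^2)/2$ in each complex coordinate. This does not change it on $T$. Put
$$O=\{(\lambda_1q_1,\dots,\lambda_8q_8):q\in S,\ \lambda_l\in[1-\tau,1+\tau]\}.$$
The image of $O$ is within $C\tau^2$ of $\Phi(S)$, so it lies in $\operatorname{int}O$ for small $\tau$. ∎

Next we describe the function near its minimizer. Write $v=(x,y,z)\in\mathbb R\times\mathbb R^{32}\times\mathbb R$, $w=(x,y)$, $r^2=|y|^2+z^2$, and $\ell=|z|+2|y|$. Put
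$$g=\tfrac12|w|^2+\tfrac14|y|^4+\tfrac18r^8+x^4\alpha(z)+\tfrac32x^6z^2,\qquad\alpha=\tfrac13z+\tfrac12z^2+\tfrac23z^3+\tfrac56z^4 .$$

**Lemma 3.** *There are constants $\kappa,c,C>0$ with the following property for every sufficiently small $r_0$. Let $f=g+e$, where $e$ is smooth and even in $x$, $e=O(|v|^9)$, and $\|e\|_{C^9}\le1$ on the ball $|v|\le r_0$. Then, for $0<|v|\le r_0$, the matrix $f''(v)$ is positive definite and*
$$|w^+|\le C|v|^3,\qquad z^+\ge-C|v|,\qquad c|v|^2\le1-z^+\le\frac{C|v|^6}{x^4+|v|^6}. \tag{4}$$
*The set $\mathcal K=\{0<\ell\le r_0/2,\ |x|\le\kappa\ell^2\}$ is invariant under $N_f$, and $\ell^+\le\frac78\ell$ on it.*

**Proof.** We have $Hv^+=\beta$, where $H=f''(v)$ and $\beta=Hv-f'(v)$. A homogeneous term of degree $k$ contributes $k-2$ times its gradient to $\beta$. Since $3\alpha'+z\alpha''=\alpha''+20z^3$, we obtain
$$\beta_x=O(|x|^3|z|+|x||v|^7),\qquad\beta_y=2|y|^2y+O(|v|^7),$$
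$$\beta_z=x^4\alpha''+20x^4z^3+6r^6z+18x^6z+O(|v|^8).$$
Moreover, $H_{ww}=I+O(|v|^2)$, $H_{xy}=O(|x||v|^6)$, $H_{yz}=O(|v|^6)$, and
$$H_{xz}=4x^3\alpha'+18x^5z+O(|x||v|^6),\qquad H_{zz}=x^4\alpha''+r^6+6r^4z^2+3x^6+O(|v|^7).$$
The factors $|x|$ in the remainders come from evenness.

Eliminating $w^+$ gives $\Sigma z^+=x^4\alpha''+O(|v|^7)$, where the Schur complement is
$$\Sigma=x^4\alpha''+r^6+6r^4z^2+\tfrac{11}9x^6+O(|v|^7).$$
Thus $\Sigma$ is comparable to $x^4+|v|^6$, and $\Sigma(1-z^+)$ is comparable to $|v|^6$. Together with $w^+=H_{ww}^{-1}(\beta_w-H_{wz}z^+)$, this proves positive definiteness and (4).

If $|x|\le\ell^2$, the same formulas give $y^+=2|y|^2y+O(r^5)$ and
$$z^+=\frac{6r^2z}{r^2+6z^2}+O(r^2)=\frac67z+\frac{36}7\,\frac{z|y|^2}{|y|^2+7z^2}+O(r^2).$$
The second term on the right has the sign of $z$ and modulus at most $|y|$. Hence $\ell^+\le\frac78\ell$. Considering $|z|\ge|y|$ and $|z|\le|y|$ separately, we also get $\ell^+\ge c\ell^3$. The $x$ row of the system now yields, on $\mathcal K$,
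$$|x^+|\le C|x|(x^2+|v|^6)\le C\kappa\ell^6(\kappa^2+\ell^2)\le\kappa(\ell^+)^2,$$
provided that $\kappa$ and $r_0$ are small. ∎

Fix $\theta\in T$ and translate the objects of Lemma 2 by $-\theta$, keeping their names. Thus $\Phi(q)$ now stands for $\Phi(q+\theta)-\theta$, and the initial state is $0\in T$. Cutoff functions attached to $T,R,O$ are translated in the same way. All functions below depend smoothly on $\theta$, and all polynomials depend polynomially on it. Since the torus is compact, the constants of the construction can be chosen independent of $\theta$.

Let $W=(X,p,q)\in\mathbb R\times\mathbb R^{16}\times\mathbb R^{16}$. Consider a function $\varphi(z)+\varepsilon^2U(W,z)$ with $\varphi''>0$ and $U_{WW}\succ0$. Dividing the $W$ rows of (1) by $\varepsilon^2$ shows that its Newton map differs by $O(\varepsilon^2)$, in $C^1$ on compact sets, from the *reduced map*
$$N_0:\quad z^+=\nu(z)=z-\frac{\varphi'(z)}{\varphi''(z)},\qquad W^+=W-U_{WW}^{-1}\bigl(U_W+(\nu(z)-z)U_{Wz}\bigr).$$
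Define $\iota(X,p,q,z)=(X,q,p,-z)$ and
$$V_+=\{(0,0,q,1):q\in T\},\qquad V=V_+\cup\iota V_+,\qquad G=\tfrac12\bigl|D(q)p+\tfrac12(z-1)P(q)\bigr|^2 .$$

Suppose that $\varphi'(1)=2\varphi''(1)$. At $(0,0,q,1)$ with $D(q)\ne0$, the displacement $(0,\Phi(q),-q,-2)$ satisfies the Newton equation for each of $\varphi$, $\frac12X^2+\frac12|q|^2$, and $G$. For $G$, this is because both the expression under the norm and its derivative along the displacement vanish. Hence, if $U=\frac12X^2+\frac12|q|^2+\sigma G$ with $\sigma>0$, both the Newton map and the reduced map act exactly by
$$(0,0,q,1)\mapsto\iota(0,0,\Phi(q),1). \tag{5}$$

Fix a smooth even function $\chi(z)\in[0,1]$ that equals $1$ for $|z|\le1/4$, vanishes for $|z|\ge1/2$, and satisfies $|\chi'|\le8$.

**Lemma 4.** *There exist a rational $\sigma>0$, a smooth even $\varphi$, and a smooth $\iota$-invariant $E(p,q,z)$ such that, with*
$$U=\tfrac12|W|^2+\tfrac12\chi(z)z^6(|p|^2+|q|^2)+E,$$
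*the following hold.*

*(i) We have $U_{WW}\succeq cI$, and $\varphi''>0$ for $z\neq0$. For $|z|\le1/2$, $\varphi=z^8/8$ and $E=0$. The function $E$ is the sum of a compactly supported function and a function linear in $(p,q)$.*

*(ii) The numbers $\varphi(1)$ and $\varphi'(1)=2\varphi''(1)$ are rational, and $U=\frac12X^2+\frac12|q|^2+\sigma G$ near $\{p=0,\ q\in T\cup O,\ z=1\}$.*

*(iii) The number $\mu=-\nu'(1)$ is at least $L+3$, where $L=\max_V\|\partial W^+/\partial W\|$ for $N_0$.*

*(iv) For some $B$, we have $|W|\le B/2$ on $V$, and for $0<|z|<1$, $|W|\le B$ the map $N_0$ satisfies*
$$|z^+|<|z|,\qquad|W^+|\le B/2,\qquad X^+=0,\qquad(p^+,q^+,z^+)\ne0 .$$

*(v) For some $\tau>0$ and $K=\{|X|\le\tau,\ |p|\le\tau,\ q\in O\}$, the map $\iota N_0$ sends $K\times\{1\}$ into $(\operatorname{int}K)\times\{1\}$.*

**Proof.** For $U$ as in (ii) and $z=1$, the $q$ rows of the reduced system give
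$$q^+=-\sigma\bigl(G_q+G_{qp}(p^+-p)+G_{qq}(q^+-q)-2G_{qz}\bigr).$$
All four derivatives of $G$ vanish at $p=0$, where $p^+$ and $q^+$ are given by (5). Hence $\partial q^+/\partial p$ at $p=0$ is $\sigma$ times a matrix independent of $\sigma$. Choose $\sigma$ so that its norm is at most $1/2$ on $O$. Then (v) follows, for small $\tau$, from (ii), (5), and $\Phi(O)\subset\operatorname{int}O$. The number $L$ is now determined by (ii).

Choose a smooth $\nu$ on $[0,\infty)$ equal to $6z/7$ on $[0,1/2]$, with $\nu(z)<z$ for $z>0$, $\nu(z)>-z$ on $(0,1)$, $\nu(1)=-1$, and $\nu'(1)<-L-3$. Continue $z^8/8$ by solving $\varphi''/\varphi'=1/(z-\nu)$. To obtain rationality, add $\lambda_0+\lambda_1\bigl((z-1)+(z-1)^2/4\bigr)$, cut off near $z=1$, with suitable small $\lambda_0,\lambda_1$. This preserves $\nu(1)=-1$ and changes $\nu$ little in $C^1$, so the inequalities persist. Extend $\varphi$ evenly.

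The zeros of $\nu$ in $0<|z|\le1$ form a compact subset of $1/2<|z|<1$. Let $k(z)$ be smooth, even, compactly supported in $1/2<|z|<1$, and equal to $1$ near these zeros. Put
$$E=k(z)(p+q,e_1)+E_++E_+\circ\iota,\qquad E_+=\xi_1(q)\xi_2(t)\bigl(G\sigma-\tfrac12|p|^2\bigr),$$
where $e_1$ is a unit vector and $t^2=|p|^2+(z-1)^2$. Both cutoffs take values in $[0,1]$. The cutoff $\xi_1$ equals $1$ near $T\cup O$ and has compact support in $\{D\ne0\}$. The cutoff $\xi_2$ equals $1$ near $0$, vanishes for $t\ge\eta$, and satisfies $t|\xi_2'|+t^2|\xi_2''|\le\eta$; a slowly varying function of $\log t$ will do.

Since $G$ is a quadratic form in $(p,z-1)$, the Hessian of $\frac12|W|^2+E_+$ in $(p,q)$ is
$$\operatorname{diag}\bigl((1-\xi_1\xi_2+\xi_1\xi_2\sigma D^2)I,\ I\bigr)+O(\eta).$$
Take $\eta$ so small that this is uniformly positive definite and $k=0$ for $|z-1|\le\eta$. Then (i)–(iii) hold.

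Clearly, $X^+=0$. For $|z|\le1/2$, the reduced map multiplies $(p,q)$ by $z\omega'/(7\omega)$, where $\omega=1+\chi z^6$, and this factor has modulus less than $1/2$. For $1/2\le|z|\le1$, outside the compact supports of $E_+$ and $E_+\circ\iota$, we have
$$p^+=q^+=-\bigl(k+(\nu-z)k'\bigr)e_1 .$$
So $W^+$ is bounded on this whole region, and $p^+=-e_1$ when $z^+=0$. This gives (iv). ∎

We join the two constructions by setting $w=\varepsilon W$; Newton's method is invariant under this linear change. The function
$$b=\varphi(z)+\tfrac12|w|^2+\chi(z)\bigl(g-\tfrac18z^8-\tfrac12|w|^2\bigr)$$
equals $g$ near the origin and has a positive definite Hessian at the points $w=0$, $z\ne0$. Put
$$\Gamma=\frac{z^2}4+\frac{|w|^2}{4r_0^2},\qquad\Omega=\{\Gamma\le1\},\qquad\Omega'=\{\Gamma\le1/3\}.$$
Fix a rational $r_0\le1/4$ so small that Lemma 3 applies and $b''\succ0$ on $\Omega\setminus\{0\}$.

Let $\xi(q)$ be a compactly supported cutoff equal to $1$ near $O$ and to $0$ near $R$. Let $m(t)$ be smooth, equal to $t^3/6$ for $|t|\le1$, and zero for $|t|\ge2$. Define
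$$\hat f=b+\varepsilon^2E+\varepsilon^3(M+M\circ\iota),\qquad M=-\varphi'''(1)\,\xi(q)\,m\Bigl(\frac{z-1}{\varepsilon}\Bigr). \tag{6}$$
The last term cancels the cubic Taylor term of $\varphi$ once the machine has halted. Call a smooth function $e$ *admissible* if it is even in $x$, is $O(|v|^9)$ at the origin, and vanishes on $V$ together with its first and second derivatives.

**Lemma 5.** *For every sufficiently small $\varepsilon>0$ there is $\eta>0$ with the following properties. Let $f=\hat f+e$, where $e$ is admissible. If $\|e\|_{C^9}\le\eta$ on $\Omega$ or on $\Omega'$, then $f''\succ0$ on that set with the origin removed. If $\|e\|_{C^9(\Omega')}\le\eta$, then:*

*(a) if the $\Phi$-orbit of $0$ stays in $R$, Newton's method converges R-linearly to the origin from every sufficiently small $v_0$;*

*(b) if this orbit enters $O$, then $|v_k|\ge1/2$ for all $k\ge1$ whenever $v_0\ne0$ is sufficiently small and $|x_0|\ge|v_0|^{5/4}$.*

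**Proof.** For $|z|\le1/2$ we have $\hat f=b$. On the rest of $\Omega$, the Hessian of $\hat f$ in $(w,z)$ is $\operatorname{diag}(U_{WW},\varphi'')+O(\varepsilon)$, uniformly, by Lemma 4(i). It is therefore positive definite. This persists after adding $e$, by Lemma 3 for $|v|\le r_0$ and by compactness elsewhere.

Neither $e$ nor the last term of (6) changes the first two derivatives on $V$. Thus $N_f$ acts on $V$ by (5) and its image under $\iota$. The orbit of the point $(W,z)=(0,1)$, which we call the *reference orbit*, reproduces the $\Phi$-orbit of $0$.

Away from the support of the last term of (6), we have $\hat f=\varphi+\varepsilon^2U+O(\varepsilon^4)$, with derivatives, on compact sets in $(W,z)$. On a fixed compact set in $\{0<|z|\le1.1\}$ that avoids this support, $N_f$ is consequently as close to $N_0$ in $C^1$ as we wish, if first $\varepsilon$ and then $\eta$ are small.

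(a) Let $V_R$ be the part of $V$ corresponding to $R$, and put $\Lambda=1+\max_V|\partial W^+/\partial z|$, computed for $N_0$. Choose $\delta_*>0$, independent of $\varepsilon$, so small that the following hold:

- the balls of radius $(\Lambda+1)\delta_*\le0.1$ about points $v^*\in V_R$ avoid the support of the last term of (6);
- in each such ball, $\|N_0'-N_0'(v^*)\|\le1/(2\Lambda+2)$;
- $\Lambda(\mu+1)\delta_*\le\min(1,B)/2$.

We may then assume that $\|N_f'-N_0'(v^*)\|\le1/(\Lambda+1)$ in these balls. On the compact set
$$Z=\{r_0/4\le|z|\le1-\delta_*,\ |W|\le B\},$$
Lemma 4(iv) allows us to assume that $N_f$ satisfies
$$|z^+|\le|z|-c,\qquad|W^+|\le B,\qquad|p^+|+|q^+|+|z^+|\ge c . \tag{7}$$
Moreover, $|x^+|\le|x|$ both on $Z$ and in the balls, because $X^+$ is odd in $X$ and $\partial X^+/\partial X$ is small.

Consider a very small $v\ne0$. If $|v^+|\le|v|/2$, repeat the argument with $v^+$; if this happens forever, the convergence is linear. Otherwise (4) gives $|z^+|\ge|v|/4$. If also $|z^+|\le r_0/4$, then $|w^+|\le C|v|^3$ places $v^+$ in $\mathcal K$, and Lemma 3 applies. In the remaining case, (4) gives
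$$r_0/4<z^+<1,\qquad|W^+|\le C\varepsilon^{-1}|v|^3\le\min\{B,\Lambda(1-z^+)\}.$$

Thus either $v^+\in Z$, or the conditions
$$0<\delta=1-|z|\le\delta_*,\qquad zz^*>0,\qquad|W-W^*|\le\Lambda\delta \tag{8}$$
hold at $v^+$, with $(W^*,z^*)$ the first point of the reference orbit. That orbit stays in $V_R$. Under (8), the mean value theorem and Lemma 4(iii) give
$$2\delta\le(\mu-1)\delta\le\delta^+\le(\mu+1)\delta,\qquad|W^+-W^{*+}|\le(L+1)\Lambda\delta\le\Lambda\delta^+ .$$
So (8) persists until $\delta$ exceeds $\delta_*$, and at that moment the iterate lies in $Z$.

By (7), it leaves $Z$ after finitely many steps, at a point with $|z|<r_0/4$, $|y|\le\varepsilon B$, and $\ell\ge c\varepsilon$. During all these steps $|x|$ has not increased, so $|x|\le C|v|^3$. If $\varepsilon B\le r_0/8$ and $v$ is small enough, this point belongs to $\mathcal K$. This proves (a).

(b) On $Q=K\times[1-\varepsilon,1+\varepsilon]$ we have $\hat f=\tilde\varphi+\varepsilon^2U$, where $\tilde\varphi=\varphi-\varphi'''(1)(z-1)^3/6$. The Newton map of $\tilde\varphi$ has value $-1$ and derivative $0$ at $z=1$. Hence $z^+=-1+O(\varepsilon^2)$ on $Q$, while $W^+$ is within $O(\varepsilon)$ of the $W$ component of $N_0(W,1)$. By Lemma 4(v) and symmetry, $N_{\hat f}$ maps the compact set $Q\cup\iota Q$ into its interior. So does $N_f$ for small $\eta$.

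The reference orbit has $|z|=1$ and enters this interior. By continuity, all orbits starting near $(W,z)=(0,1)$ also enter it and satisfy $|z|\ge1/2$ throughout. Finally, if $|x_0|\ge|v_0|^{5/4}$, then (4) shows that $v_1$ tends to this point as $v_0\to0$. ∎

**Theorem 2.** *For every recursively enumerable set $A\subset\mathbb N$ there is a computable sequence of convex polynomials $f_j$ on $\mathbb R^{34}$, with rational coefficients and bounded degree, having the following properties. The origin is the unique minimizer, $f_j''(v)$ is positive definite for all $v\ne0$, and $f_j''(0)$ has rank $33$. Moreover:*

*(a) if $j\notin A$, Newton's method converges R-linearly to the origin from every point of a neighborhood of the origin;*

*(b) if $j\in A$, then $|v_k|\ge1/2$ for all $k\ge1$ and every sufficiently small $v_0\ne0$ whose first coordinate satisfies $|x_0|\ge|v_0|^{5/4}$.*

**Proof.** Fix a small rational $\varepsilon$ and the corresponding $\eta$ in Lemma 5. We replace $\hat f$ by a polynomial in $(\theta,v)$ that is convex in $v$.

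Near the origin, $\hat f=g$. By Lemma 4(ii), near $V_+$ and $\iota V_+$ it differs from rational polynomials $g_+$ and $g_-$ by smooth multiples of $(z-1)^3$ and $(z+1)^3$. The Chinese remainder theorem in $\mathbb Q[z]$ provides a rational polynomial $g_0$, even in $x$, congruent to $g,g_+,g_-$ modulo $z^9,(z-1)^3,(z+1)^3$, respectively.

Using the complex coordinates of $q$ and $\theta$, put
$$\rho_+=\bigl(X^2+|p|^2+(z-1)^2\bigr)^2+\sum_{l=1}^8\bigl(|q_l+\theta_l|^2-1\bigr)^2,\qquad\rho=\bigl(|v|^2\rho_+\cdot(\rho_+\circ\iota)\bigr)^5 .$$
The polynomial $\rho$ vanishes to order at least ten on $V\cup\{0\}$ and is positive elsewhere. Its leading form in $v$ is positive definite. A partition of unity gives
$$\hat f=g_0+z^9(z^2-1)^3h_1+\rho h_2,$$
where $h_1,h_2$ are smooth in $(\theta,v)$ and even in $x$. Approximate them in $C^9$ on $\{|\theta|\le3\}\times\Omega$ by rational polynomials even in $x$. We obtain a polynomial $\tilde f$ such that $\tilde f-\hat f$ is admissible and has norm at most $\eta/2$ in $C^9(\Omega)$. In particular, $\tilde f''\succ0$ on $\Omega\setminus\{0\}$.

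To obtain global convexity, we use a high power of a quadratic function, as in [16]:
$$f=\tilde f+\rho\,(2\Gamma)^J .$$
The added term is admissible and tends to zero in $C^9(\Omega')$ as $J\to\infty$. Hence Lemma 5 applies to $f$ on $\Omega'$ for large $J$.

Take linear coordinates $u$ with $\Gamma=|u|^2$. Outside $\Omega'$ we have $\rho\ge c$, $|\rho'|\le C\rho/|u|$, and $\|\rho''\|\le C\rho/|u|^2$. For a unit vector $h$, $t=(u,h)/|u|$, and $J\geq2$, it follows that
$$(\rho|u|^{2J})''[h,h]\ge\rho|u|^{2J-2}\bigl(2J+2J^2t^2-4CJ|t|-C\bigr)\ge\rho|u|^{2J-2}(2J-2C^2-C).$$
For large $J$, the Hessian of the added term is thus positive definite outside $\Omega'$. Outside $\Omega$, its least eigenvalue exceeds $\|\tilde f''\|$, which grows polynomially with a degree independent of $J$. Therefore $f''\succ0$ at every $v\ne0$. Since $f=g+O(|v|^9)$, the origin is the minimizer and $f''(0)$ has rank $33$.

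We have constructed a single polynomial $f\in\mathbb Q[\theta,v]$. The sequence $f_j=f(\theta_j,\cdot)$ is computable and has bounded degree. Assertions (a) and (b) follow from Lemmas 2 and 5. ∎

**Corollary 2.** *There is a degree $d$ with the following property. Consider convex polynomials of degree at most $d$ in 34 variables, with rational coefficients and minimizer $0$, whose Hessian is positive definite away from $0$ and has corank one at $0$. On this class, none of the following properties of Newton's method is decidable:*

- *local convergence;*
- *local R-linear convergence;*
- *convergence from almost every nearby point;*
- *convergence from a set of positive upper density at $0$;*
- *convergence from all small points of some nonempty open cone.*

*Nor is any of them equivalent, on this class, to a finite Boolean combination of real polynomial equations and inequalities in the coefficients.*

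**Proof.** Take $A$ to be nonrecursive. All the listed properties hold in case (a). All fail in case (b), since the set $|x|<|v|^{5/4}$ occupies a fraction $O(t^{1/4})$ of the ball of radius $t$. Deciding any of them would therefore decide $A$.

The coefficients of $f_j$ are fixed rational functions of the integer $u_1$ from Lemma 2, which tends to infinity with $j$. A condition of the indicated form thus holds for all large $j$ or fails for all large $j$. This would make $A$ finite or cofinite. ∎

**Remark 1.** Case (b) contradicts [1, Corollary 5], although (1) is solvable everywhere. Corank one is the least possible, since for a nonsingular Hessian local convergence always holds. No attempt has been made to minimize the dimension or to compute $d$.

**Remark 2.** In both cases of Theorem 2, the first step from most nearby points has length close to one, so the origin is not Lyapunov stable for $N_f$. The theorem concerns whether the iterates come back. It does not settle whether Lyapunov stability of Newton's method is decidable for convex polynomials, and it does not cover methods with a line search.

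REFERENCES

1. D. V. Denisov, Yu. G. Evtushenko, and A. A. Tret'yakov, "Some properties of smooth convex functions and Newton's method," Dokl. Math. **103**, 76–80 (2021).
2. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic, New York, 1970).
3. G. W. Reddien, SIAM J. Numer. Anal. **15**, 993–996 (1978).
4. D. W. Decker and C. T. Kelley, SIAM J. Numer. Anal. **17**, 66–70 (1980).
5. A. Griewank, Numer. Math. **35**, 95–111 (1980).
6. A. Griewank and M. R. Osborne, SIAM J. Numer. Anal. **20**, 747–773 (1983).
7. Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for C² functions," arXiv:2303.00096 (2023).
8. L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation* (Springer, New York, 1998).
9. M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058 (2026).
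10. I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434 (2026).
11. K. Saito, Invent. Math. **14**, 123–142 (1971).
12. Yu. Ilyashenko and S. Yakovenko, *Lectures on Analytic Differential Equations* (Am. Math. Soc., Providence, 2008).
13. M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, Englewood Cliffs, 1967).
14. M. S. Branicky, Theor. Comput. Sci. **138**, 67–100 (1995).
15. R. Cardona, E. Miranda, and D. Peralta-Salas, Int. Math. Res. Not. **2022** (22), 18092–18109 (2022).
16. K. Kurdyka and S. Spodzieja, SIAM J. Optim. **25**, 2512–2536 (2015).
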